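\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.0cm]{geometry}

\renewcommand{\i}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}

\title{The noisy sign problem: near-optimal recovery at every oversampling rate and the hardness of a tight support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bF\in\R^N$ be a vector whose discrete Fourier transform is supported on $\tau+1$ indices centered at the origin. We study the recovery of $\bF$ from noisy measurements of $|\bF|$, with no further assumption on the signal or the noise. First, we show that at any fixed oversampling ratio $N/\tau>1$, the non-convex least squares problem can be solved to within a factor $1+\varepsilon$ of its global minimum, if the support of the output may be longer by an arbitrarily small fixed fraction of $N$. The algorithm is deterministic. Its running time is polynomial for signal-to-noise ratios up to $\exp\exp((\log N)^c)$, and quasi-polynomial on all inputs. Next, we show that such a margin is needed. For any $\alpha\in(0,1)$, with a margin of only $N^{1-\alpha}$ it is NP-hard to come within a factor $2^{N^{1-\alpha}}$ of the minimum, even under heavy oversampling. The algorithm rests on a structural theorem: at $K$ bits of precision, a number of signs polylogarithmic in $K$ determines, through linear programs, the signs of all large samples that influence a given location.
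\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitude of its Fourier transform. In practice it is solved by iterative methods \cite{Fienup}, which can stagnate. Algorithms with proven robustness to noise are known mainly for random or specially designed measurements \cite{CSV}. For the plain Fourier transform with a support constraint, much less is known about what can be computed from noisy data.

Leshem, Raz, Jaffe and Nadler \cite{LRJN} isolated a real-valued instance, the \emph{sign problem}. Here $\bF\in\R^N$ has a discrete Fourier transform with support of length $\tau+1$, and one observes $|\bF|$. They showed that it is a key step in vectorial phase retrieval from three spectra and in the imaging of two separated objects. They proved uniqueness for $N>2\tau$, and gave a segmentation algorithm that is exact for noise-free data at a sufficiently high, signal-dependent, sampling rate. Their algorithm tolerated noise in simulations. They left open both a theory of this robustness and the design of more robust methods.

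In this paper we ask how robust an efficient sign retrieval algorithm can be. The worst-case conditioning of sign retrieval for band-limited signals deteriorates exponentially with the dimension \cite{CCD}, so a useful error bound common to all signals cannot be expected. The natural benchmark is instead the least squares fit found by searching over all $2^N$ sign patterns. Denote its residual by $\OPT_\tau$. We obtain three results.

First, in Section \ref{sec:structure} we show that the signs of an oversampled signal are very rigid, however irregular its magnitudes are. By Theorem \ref{thm:cone}, at $K$ bits of precision, $(\log K)^{O(1)}$ well chosen signs determine the signs of all samples that are large enough to be felt at a given location.

Next, in Section \ref{sec:algo} we turn this into an algorithm. Let $N/\tau$ exceed $1$ by any fixed amount, and fix a small margin $\kappa>0$. Given any data $\by\ge0$, the algorithm returns a signal $\bG$ with support parameter $\tau+\kappa N$ such that
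\[
\big\||\bG|-\by\big\|\le(1+\varepsilon)\,\OPT_\tau+2^{-K}\|\by\| .
\]
Its running time is a polynomial multiplied by $\exp((\log K)^{O(1)})$ (Theorem \ref{thm:algo}). The dependence on $K$ is mild enough that the additive term can be removed in quasi-polynomial time. For every signal and noise level, the reconstruction error is bounded by the stability modulus of that signal in the enlarged class, a quantity that also limits every other estimator (Corollary \ref{cor:robust}). All this includes the range $\tau<N\le2\tau$, in which the samples of $\bF^2$ are aliased.

Finally, in Section \ref{sec:hard} we prove that the margin cannot be dropped. With $\kappa=N^{-\alpha}$, even an approximation factor of $2^{N^{1-\alpha}}$ is NP-hard to achieve (Theorem \ref{thm:hard}). This holds at sampling rates well above the uniqueness threshold.

We know of no earlier efficient algorithm for the sign problem with a guarantee of this kind, at any fixed oversampling ratio. Besides \cite{LRJN}, the closest work is that of Thakur \cite{Thakur}, who reconstructs a band-limited function from exact unsigned samples above twice the Nyquist rate, assuming a zero-free strip. Chen, Cheng, Sun and Wang \cite{CCSW} solve local problems and join the solutions. Their guarantee is for shift-invariant spaces with a compactly supported generator, and for noise below a signal-dependent level. For the complex 1-D problem, least squares fitting of intensities has a hidden convexity \cite{HES}, but the resulting Fourier transform need not be real. Hardness results for exact real phase retrieval appear in \cite{FMNW} for frames with very few vectors, and in \cite{PS} for algebraic polynomials at rational nodes. These concern other measurement systems, below the uniqueness threshold.

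The noise-free sign problem is also a list recovery problem for a Reed--Solomon code, with two candidates per coordinate. In that language $N=2\tau$ is the Johnson bound \cite{GS}, which was recently overcome for list decoding over prime fields \cite{BCPZZ}. These algebraic methods use exact agreement at many coordinates, whereas here every coordinate is perturbed.

We borrow several ideas. Certifying signs from magnitudes, and minimizing the energy outside the support, are both used in \cite{LRJN}. Romanov and Ordentlich \cite{RO} resolve the discrete ambiguities of modulo sampling by linear prediction, at any rate above the Nyquist rate. Our last step is the Viterbi algorithm \cite{Forney}. Products of sinc functions \cite{Ingham}, and multipliers built by moving zeros \cite{Koosis}, are classical. The main new ingredients are the recursive argument behind Theorem \ref{thm:cone} and the construction behind Theorem \ref{thm:hard}. Section \ref{sec:disc} discusses limitations and open questions.

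\section{Problem Setup}\label{sec:setup}

\textit{Notation.} Boldface letters are vectors indexed by $\Z_N$, which we also regard as $N$-periodic sequences on $\Z$. Products such as $\bs\by$ and absolute values are entry-wise, and $\|\cdot\|$ and $\dist$ are Euclidean. We write $\i=\sqrt{-1}$ and $\sinc u=(\sin u)/u$, and logarithms are to base $2$. The space $\mathcal B_a$ consists of the entire functions of exponential type at most $\pi a$ that are bounded on $\R$.

\textit{Signals.} For $0\le t<N$ let
\[
V_t=\Big\{\bF\in\R^N:\ F_j=\sum_{|k|\le t/2}f(k)e^{-2\pi\i jk/N}\ \text{ for some } f(k)\in\mathbb C\Big\}.
\]
The unknown signal lies in $V_\tau$, where $\tau$ is an even integer. Our only assumption is the following.
\begin{itemize}
\item[A1] \textit{Oversampling.} $\tau\le(1-\gamma)N$ for a fixed $\gamma\in(0,1)$.
\end{itemize}
Under A1, every element of $V_\tau$ is the restriction to $\Z$ of a function in $\mathcal B_{1-\gamma}$. The letter $C$ denotes constants that depend only on $\gamma$ and may change between occurrences.

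\textit{Measurements.} The data is an arbitrary non-zero vector $\by$ with non-negative rational entries. After scaling we may assume that they are integers. We denote the bit length of the input by $\beta$.

\textit{The least squares sign problem.} The best possible fit to the data has residual
\begin{equation}\label{eq:opt}
\OPT_\tau=\min_{\bF\in V_\tau}\big\||\bF|-\by\big\|=\min_{\bs\in\{\pm1\}^N}\dist(\bs\by,V_\tau).
\end{equation}
If $\by$ is a noisy measurement of $|\bF|$ with $\bF\in V_\tau$, then $\OPT_\tau$ is at most the norm of the noise.

\textit{Loose support.} Given a margin $0<\kappa\le\gamma/2$, we put $\tau'=\tau+\kappa N$. The reconstruction is allowed to lie in $V_{\tau'}$.

\section{Rigidity of the sign pattern}\label{sec:structure}

Suppose that two signals both fit the data and have the same signs on a set $E$. Their difference is band-limited. It is at the noise level on $E$, at most about $2y_i$ at each index $i$, and about $2y_j$ at any index $j$ where the signs differ. If no band-limited function behaves in this way, then the signs on $E$ determine the sign at $j$. We now make this precise, in units where the noise level is $1$. All proofs are deferred to the appendix.

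Fix a sequence of \emph{heights} $g:\Z\to[1,\infty)$. Given $E\subset\Z$, an index $j\notin E$ is \emph{free} if there is a \emph{witness} $D\in\mathcal B_{1-\gamma}$ with
\begin{equation}\label{eq:free}
|D(i)|\le g_i\quad(i\in\Z),\qquad |D(i)|\le1\quad(i\in E),\qquad |D(j)|\ge g_j/4 .
\end{equation}
Otherwise $j$ is \emph{forced}. A forced index remains forced when $E$ grows. The \emph{closure} of a set consists of its elements and all indices that can be reached from it by adding forced indices one at a time.

A large sample influences a long stretch of the signal. Accordingly, let $H\ge8$ be a power of two, let $\mathcal H=\{4,8,16,\dots,H\}$ and $\ell=|\mathcal H|$, and for $\Lambda>0$ define the \emph{cone} at $x\in\Z$ by
\begin{equation}\label{eq:cone}
\mathcal C(x)=\bigcup_{h\in\mathcal H}\big\{j\in\Z:\ |j-x|\le\Lambda h,\ \ g_j>2^h\big\}.
\end{equation}
The cone can have of the order of $\Lambda H$ elements. The next theorem shows that very few of them have to be guessed.

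\begin{theorem}\label{thm:cone}
Let $1\le g_j\le2^H$ for all $j$, and let $\Lambda\ge11\ell/\gamma$. For every $x\in\Z$ there is a set of integers $Z\subset[x-3\Lambda H,\,x+3\Lambda H]$ with
\[
|Z|\le C\Lambda(\log H)^C
\]
whose closure contains $\mathcal C(x)$.
\end{theorem}

We call the elements of $Z$ \emph{seeds}.

\begin{Remark}
If all heights are large and comparable, a run of known signs of constant length can be extended by linear prediction, as in \cite{RO}. For general heights prediction stalls. It may meet a deep valley, or leave behind small samples whose unknown signs matter later. Moreover, in a valley the signal can superoscillate, so that locally it does not look oversampled at all. Theorem \ref{thm:cone} requires no regularity of $g$.
\end{Remark}

The proof uses two facts about a band-limited function near its largest sample. Many nearby samples are not too small, and only a limited number of zeros can lie below that sample in the complex plane.

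\begin{lemma}\label{lem:peak}
There are $\eta\in(0,1)$ and $L_1,C_0\in\mathbb N$, depending only on $\gamma$, with the following property. Let $f\in\mathcal B_{1-\gamma/2}$, $M>0$ and $x\in\Z$ satisfy $|f|\le M$ on $\Z$ and $|f(x)|\ge M/4$. Then:
\begin{itemize}
\item[(a)] For each integer $L\ge L_1$, at least $\eta L$ integers $j$ satisfy $|j-x|\le L$ and $|f(j)|>2^{-4L}M$.
\item[(b)] If $p_1-\i R_1,\dots,p_k-\i R_k$ are distinct zeros of $f$, with $p_l\in\R$ and $R_l\ge1$, then
\[
\sum_{l=1}^k\frac{R_l}{(p_l-x)^2+R_l^2}\le C_0 .
\]
\end{itemize}
\end{lemma}

We combine these facts in a recursion. The witnesses are multiplied by an entire function with a sparse row of zeros just below the real line. Once the many samples given by (a) are known, we move a proportional number of these zeros far down. This amplifies the surrounding samples, and a recursive call makes them known on an interval twice as long. By (b), the calls can be nested only to a bounded depth. The outcome is the following single-scale version of the theorem.

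\begin{lemma}\label{lem:local}
There is an integer $q$, depending only on $\gamma$, with the following property. Let $m_0\in\mathcal B_{\gamma/4}$ satisfy $|m_0|\le1$ on $\R$. Let $R\ge1$, let $I$ be a bounded interval of length $|I|\ge R$, and let $E\subset\Z$. Assume that $g_j|m_0(j)|\le1$ for all integers $j\notin E\cup I$. Then there is a set $Z$ of at most $C(|I|/R)(\log(R+2))^q$ integers, all within distance $3R$ of $I$, such that the closure of $E\cup Z$ contains every $j$ with $g_j|m_0(j)|>2^{R+2}$.
\end{lemma}

\section{Sign reconstruction with a loose support}\label{sec:algo}

Fix an accuracy $\varepsilon\in(0,1]$ and an integer precision $K\ge2$. Let $H$ be the least power of two with $H\ge K+8$, and set
\[
\Lambda=16\ell/\kappa,\qquad r_0=\lceil\log(192N^{3/2}/\varepsilon)\rceil,\qquad\rho_*=8r_0/\kappa .
\]
The noise level is unknown, so we scan over all guesses $\delta$ that are powers of two in $[2^{-K}\|\by\|,\,2\|\by\|]$. For each guess we use the periodic heights
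\[
g_j=1+\frac{2y_j}{3\delta}\le2^H ,
\]
to which Theorem \ref{thm:cone} applies. Let $U_x\subset\Z_N$ be the set of residues of the integers in $\mathcal C(x)\cup[x-\rho_*,x+\rho_*]$.

\subsection{A sum of local costs}

The distance to $V_\tau$ couples all the signs. The margin lets us replace it by a sum in which the $x$-th term depends only on the signs in $U_x$.

\begin{lemma}\label{lem:filter}
There is an explicit real kernel $p$ on $\Z_N$, independent of $\delta$, such that the functionals
\[
Q(\bs)=\|\bs\by-p*(\bs\by)\|,\qquad
\tilde Q(\bs)=\Big(\sum_{x\in\Z_N}\Big(s_xy_x-\sum_{j\in U_x}p(x-j)s_jy_j\Big)^2\Big)^{1/2}
\]
satisfy, for all $\bs\in\{\pm1\}^N$,
\[
\dist(\bs\by,V_{\tau'})\le Q(\bs)\le\dist(\bs\by,V_\tau),\qquad|Q(\bs)-\tilde Q(\bs)|\le\varepsilon\delta/8 .
\]
\end{lemma}

\subsection{Short lists of local sign patterns}

A partial assignment $(s_i)_{i\in E}$, $E\subset\Z_N$, is \emph{$t$-feasible} if some $\bF\in V_\tau$ satisfies
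\begin{equation}\label{eq:lp}
|F_i-s_iy_i|\le t\quad(i\in E),\qquad|F_i|\le y_i+t\quad(i\in\Z_N).
\end{equation}
This is a linear program in the cosine and sine coefficients of $\bF$. For $t\le2\delta$ we may constrain these coefficients to be at most $2(\max_iy_i+2\delta)$ in absolute value. Round the trigonometric matrix so that each $F_i$ changes by at most $\delta/2$, and solve the resulting rational program with $t=3\delta/2$. This gives a polynomial-time test that accepts every $\delta$-feasible assignment and accepts only $2\delta$-feasible ones.

To \emph{propagate} a partial assignment, we look for an unassigned index and a sign for it such that the extended assignment is rejected. We give that index the opposite sign, and repeat for as long as possible.

For each $x$ we build a list $\mathcal L_x$ of sign patterns on $U_x$. We try every set $Z$ of the size and location allowed by Theorem \ref{thm:cone}, and every assignment of signs to its residues, and we propagate. If the result covers $\mathcal C(x)$, we restrict it to $\mathcal C(x)$ and put all extensions of this restriction to $U_x$ in the list.

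\begin{lemma}\label{lem:list}
Let $\bs^*$ be a minimizer in \eqref{eq:opt}. If $\delta\ge\OPT_\tau$, then for every $x$ the list $\mathcal L_x$ contains the restriction of $\bs^*$ to $U_x$.
\end{lemma}

\subsection{Sign retrieval from noisy data}

It remains to choose one pattern from each list, consistently and at least cost. This is a shortest path problem. Table \ref{tab:algo} gives the complete method.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l}
\hline
{\bf Algorithm} Near-optimal sign retrieval\\ \hline\hline
{\bf Input:} $\by$, $\tau$, $\kappa$, $\varepsilon$, $K$.\\
1: For each power of two $\delta\in[2^{-K}\|\by\|,\,2\|\by\|]$:\\
\qquad a: Build the lists $\mathcal L_x$, $x\in\Z_N$.\\
\qquad b: By dynamic programming, minimize $\tilde Q(\bs)$ over the sign vectors whose\\
\qquad\quad\ restriction to each $U_x$ lies in $\mathcal L_x$. Skip $\delta$ if there are none.\\
2: Among the sign vectors found, let $\hat\bs$ be one with the smallest $Q$.\\
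{\bf Output:} $\hat\bs$, and the orthogonal projection $\bG$ of $\hat\bs\by$ onto $V_{\tau'}$.\\
\hline
\end{tabular}
\end{center}
\caption{Sign retrieval with a loose support.}
\label{tab:algo}
\end{table}

\begin{theorem}\label{thm:algo}
Assume A1. For every $\by$, the output of the algorithm in Table \ref{tab:algo} satisfies
\begin{equation}\label{eq:main}
\big\||\bG|-\by\big\|\le\dist(\hat\bs\by,V_{\tau'})\le(1+\varepsilon)\,\OPT_\tau+2^{-K}\|\by\| .
\end{equation}
The number of bit operations needed to compute $\hat\bs$ is at most
\begin{equation}\label{eq:time}
\beta^{C}\,(2N/\varepsilon)^{C/\kappa}\,\exp\!\big(C\kappa^{-1}(\log(K/\kappa))^C\big).
\end{equation}
\end{theorem}

For fixed $\kappa$, the bound \eqref{eq:time} is polynomial in $\beta$ and $1/\varepsilon$ whenever $K\le\exp((\log N)^c)$, where $c>0$ depends only on $\gamma$. A larger $K$ removes the additive term.

\begin{corollary}\label{cor:mult}
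Assume A1 and fix $\kappa$ and $\varepsilon$. In time $\exp((\log\beta)^{O(1)})$ one can compute a sign vector $\hat\bs$ with $\dist(\hat\bs\by,V_{\tau'})\le(1+\varepsilon)\OPT_\tau$. For a vanishing margin $\kappa=\beta^{-o(1)}$, the same is possible in time $\exp(\beta^{o(1)})$.
\end{corollary}

\begin{Remark}
Running the Viterbi algorithm on all local sign patterns would need a filter of length of order $K/\kappa$, and hence $2^{\Theta(K/\kappa)}$ states. This is polynomial only for polynomial signal-to-noise ratios, and it amounts to exhaustive search when $K$ is of order $N$. Theorem \ref{thm:cone} replaces $K$ in the exponent by a power of $\log K$.
\end{Remark}

\subsection{Robustness to noise}

Let $d(\bF,\bF')=\min_\pm\|\bF\pm\bF'\|$. The \emph{stability modulus} of $\bF$ in $V_{\tau'}$ is
\[
\Omega(\bF,t)=\max\big\{d(\bF,\bF'):\ \bF'\in V_{\tau'},\ \big\||\bF'|-|\bF|\big\|\le t\big\}.
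\]

\begin{corollary}\label{cor:robust}
Assume A1, and let $\bF\in V_\tau$ and $\sigma>0$. If $\|\by-|\bF|\|\le\sigma$ and $2^{-K}\|\by\|\le\varepsilon\sigma$, then the output of Table \ref{tab:algo} satisfies
\[
d(\bG,\bF)\le\Omega\big(\bF,\,2(1+\varepsilon)\sigma\big).
\]
Conversely, there are $\bF'\in V_{\tau'}$ and a real data vector within distance $\sigma$ of both $|\bF|$ and $|\bF'|$, on which every estimator has error at least $\frac12\Omega(\bF,2\sigma)$ for one of the two signals.
\end{corollary}

\begin{Remark}
The error is at most linear in $\sigma$ whenever $|\bF|$ determines $\pm\bF$ in $V_{\tau'}$. This follows from a standard splitting argument, compare \cite{BCMN}. Let $\bF_A$ be $\bF$ with the entries outside $A$ set to zero, and let
\[
\chi=\min_A\frac{\dist(\bF_A,V_{\tau'})}{\min(\|\bF_A\|,\|\bF_{A^c}\|)},
\]
where the minimum is over sets with non-zero denominator. Uniqueness means that $\chi>0$. Take $\bF'$ as in the definition of $\Omega$, and let $A=\{j:F_jF'_j<0\}$. Then $\|\bF'-\bF+2\bF_A\|\le t$, so $\dist(\bF_A,V_{\tau'})\le t/2$. Hence $\Omega(\bF,t)\le(1+1/\chi)t$ for all $t$.
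\end{Remark}

\section{Sign reconstruction with a tight support}\label{sec:hard}

One might hope that more oversampling, or a weaker approximation factor, would make the margin unnecessary. The next theorem rules out both, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix an integer $\lambda\ge6$ and $\alpha\in(0,1)$. Given $\tau$, data $\by$ of length $N=\lambda\tau$ with $O(N)$ bits per entry, and an integer $\sigma$, it is NP-hard to distinguish between the two cases
\[
\OPT_\tau\le\sigma\qquad\text{and}\qquad\OPT_{\tau+N^{1-\alpha}}>2^{N^{1-\alpha}}\sigma .
\]
\end{theorem}

In particular, the problem \eqref{eq:opt} itself is NP-hard to approximate within a factor $2^{N^{1-\alpha}}$. The hard data consist of several well separated bumps. The sign is essentially constant on each bump, so the segmentation step of \cite{LRJN} poses no difficulty for the large samples. The difficulty is to choose the signs of the bumps, which interact through Fourier coefficients just outside the support.

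\begin{Remark}
Consider inputs of length polynomial in $N$. By Corollary \ref{cor:mult}, every margin $\kappa=N^{-o(1)}$ allows a $(1+\varepsilon)$-approximation in time $\exp(N^{o(1)})$. By Theorem \ref{thm:hard}, every margin $\kappa=N^{-\alpha}$ leads to an NP-hard problem. Hence neither range can be extended into the other, unless every problem in NP can be solved in time $\exp(n^{o(1)})$ on inputs of length $n$.
\end{Remark}

\section{Discussion}\label{sec:disc}

The worst-case difficulty of the noisy sign problem depends on how tightly the support is enforced. With a slightly loose support, the residual of exhaustive search can be matched at any oversampling ratio above one. With a tight support this is NP-hard, even at large ratios. The threshold $N=2\tau$ matters for uniqueness, but plays no role in the algorithm.

Our results have two limitations. First, the constants in Theorem \ref{thm:cone} are very large and we have not implemented the method, so Theorem \ref{thm:algo} is a statement about complexity. It gives no guarantee for the faster heuristic of \cite{LRJN}. Second, at extremely high precision the running time is only quasi-polynomial. We do not know whether Corollary \ref{cor:mult} holds with a polynomial bound.

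It would also be interesting to treat the 2-D sign problem, where the local costs no longer form a chain, and to carry near-optimal guarantees through the remaining steps of the two applications in \cite{LRJN}.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

\subsection{Proofs for Section \ref{sec:structure}}

We use two classical facts \cite[Chapters 6 and 10]{Boas}. If $f\in\mathcal B_a$, then $|f(z)|\le e^{\pi a|\operatorname{Im}z|}\sup_\R|f|$. If also $a<1$, then $\sup_\R|f|\le C_1\sup_\Z|f|$, where $C_1\ge1$ depends only on $a$ (Cartwright's theorem).

\begin{proof}[\bf Proof of Lemma \ref{lem:peak}]
We may assume that $x=0$ and $M=1$.

(a) Choose $0<\eta\le\gamma/4$ with $(3e/\eta)^\eta\le2^{\gamma/4}$. Let $X$ be the set of integers $j$ with $0<|j|\le L$ and $|f(j)|>2^{-4L}$, and suppose that $k=|X|\le\eta L$. Put $r=\lfloor\gamma L/2\rfloor$ and
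\[
\Pi(z)=\prod_{j\in X}(1-z/j),\qquad u(z)=f(z)\,\Pi(z)\,\sinc(2z/L)^r .
\]
The type of $u$ is at most $\pi(1-\gamma/2)+\gamma<\pi$. For large $L$ we have $r-\eta L\ge2$, so $u(t)=O(t^{-2})$ on $\R$. The Fourier transform of $u$ vanishes at the odd multiples of $\pi$, and Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{j\in\Z}(-1)^ju(j)=0 .
\end{equation}
The $l$-th smallest element of $X$ in absolute value has absolute value at least $l/2$. Hence
\[
|\Pi(j)|\le\prod_{l=1}^k\Big(1+\frac{2|j|}{l}\Big)=\binom{2|j|+k}{k}.
\]
If $0<|j|\le L$, then either $j\in X$ and $u(j)=0$, or $|u(j)|\le2^{-4L}2^{3L}=2^{-L}$. If $|j|>L$, the binomial coefficient is at most $(3e|j|/k)^k\le(3e|j|/(\eta L))^{\eta L}$, and so
\[
|u(j)|\le2^{\gamma L/4}\Big(\frac{|j|}{L}\Big)^{\eta L}\Big(\frac{L}{2|j|}\Big)^{r}\le2^{1-\gamma L/4}\frac{L^2}{j^2}.
\]
Now \eqref{eq:poisson} yields $1/4\le|u(0)|\le2L\,2^{-L}+4L\,2^{-\gamma L/4}$. This is false once $L\ge L_1$.

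(b) We have $|f(z)|\le C_1e^{\pi|\operatorname{Im}z|}$. By Cauchy's estimate, $|f'|\le C_2=C_1e^{2\pi}$ on the unit disc. Thus $|f(-\i t)|\ge1/8$ for $t=1/(8C_2)<1$. The function $f(z)e^{-\i\pi z}$ is bounded by $C_1$ in the lower half-plane, and keeps this bound after division by the Blaschke factors of the given zeros. Evaluating at $-\i t$ gives
\[
\frac{1}{(8C_1e^\pi)^2}\le\prod_l\Big(1-\frac{4R_lt}{p_l^2+(R_l+t)^2}\Big)\le\exp\Big(-t\sum_l\frac{R_l}{p_l^2+R_l^2}\Big),
\]
where we used $t\le R_l$. This proves (b).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:local}]
We grow a set of \emph{known} indices, starting from $E$. An index becomes known either because it is forced by the current known set, or because we declare it a seed. Since forcing is monotone, every known index lies in the closure of $E$ together with all the seeds.

\medskip\noindent\textit{Step 1: Constants and multipliers.} Define, in this order,
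\[
b=\lceil32/\gamma\rceil,\quad\theta=\frac{\eta}{2b},\quad A=10\cdot2^{\lceil8/\theta\rceil},\quad q=\lfloor26AC_0/\theta\rfloor+1,\quad L_0=\max(L_1,2qb).
\]
Partition $\Z$ into \emph{blocks} of $2qb$ consecutive integers. Each block contains $2q$ multiples of $b$.

Let $S(z)=1-\frac12e^{2\pi\i z/b}$. Then $S\in\mathcal B_{\gamma/4}$, and $\frac12\le|S|\le\frac32$ on $\R$. The zeros of $S$ are the points $p-\i\nu$ with $p\in b\Z$, where $\nu=b\ln2/(2\pi)\in[b/10,b/2]$. For a finite set $P\subset b\Z$ and $R'\ge b$, put
\[
\phi_{P,R'}(z)=\prod_{p\in P}\frac{z-p+\i R'}{z-p+\i\nu}.
\]
For real $t$, the $l$-th nearest element $p$ of $P$ satisfies $|t-p+\i\nu|\ge lb/10$. The product formula for $\sinh$ therefore gives
\begin{equation}\label{eq:phi}
|\phi_{P,R'}(t)|\le\prod_{l\ge1}\Big(1+\Big(\frac{10R'}{lb}\Big)^2\Big)^{1/2}\le e^{5\pi R'/b}\le2^{R'} .
\end{equation}
A \emph{multiplier of depth $d$} is a function $m=m_0\,S\,\phi_{P_1,R_1}\cdots\phi_{P_d,R_d}$ with pairwise disjoint sets $P_i$. The zeros of $S$ cancel all the poles, so $m\in\mathcal B_{\gamma/2}$. Also, $m$ vanishes at $p-\i R_i$ for each $p\in P_i$.

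\medskip\noindent\textit{Step 2: The recursion.} We define a procedure $\mathrm{Clear}(m,T,R,I)$, whose depth is that of the multiplier $m$. Write $W(j)=g_j|m(j)|$. The procedure is called under the conditions
\begin{itemize}
\item[(i)] $\sup_\R|m|\le2^{-R}T$,
\item[(ii)] every unknown $j$ with $W(j)>T$ lies in $I$,
\end{itemize}
and it makes all $j$ with $W(j)>T$ known. The initial call is $\mathrm{Clear}(m_0S,2^{R+1},R,I)$. It satisfies (i) and (ii), and since $|S|\ge\frac12$ it makes known all the indices required by the lemma.

If $R<AL_0$, the procedure declares all integers in $I$ to be seeds and returns. Otherwise, as long as some unknown index has $W>T$, it picks an unknown index $x$ that maximizes $W$. Such an index exists by (ii). If $x$ is forced, it becomes known. If $x$ is free, the procedure performs the following \emph{run} centered at $x$.

Let $M=W(x)>T$, let $D$ be a witness for $x$, and put $f=mD\in\mathcal B_{1-\gamma/2}$. At unknown indices $|f|\le W\le M$. At known indices $|f|\le|m|\le2^{-R}M$. Moreover $|f(x)|\ge M/4$, so Lemma \ref{lem:peak} applies to $f$. Let $L^*$ be the largest of $L_0,2L_0,4L_0,\dots$ with $AL^*\le R$. For $L=L_0,2L_0,\dots,L^*$ put
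\[
\Gamma_L=\{j\in\Z:\ |j-x|\le L,\ |f(j)|>2^{-4L}M\}.
\]
Then $|\Gamma_L|\ge\eta L$. Since $4L\le R$, \emph{every element of $\Gamma_L$ is unknown when the run starts.}

The run first declares the integers in $[x-L_0,x+L_0]$ to be seeds, which makes $\Gamma_{L_0}$ known. Then, for $L=L_0,2L_0,\dots,L^*/2$ in turn, with $\Gamma_L$ already known, it does the following. In each block $J$ it selects $\lceil|\Gamma_L\cap J|/(2b)\rceil$ multiples of $b$ that do not belong to the sets $P_i$ of $m$. Step 4 shows that this is possible. The set $P$ of selected points satisfies
\[
|P|\ge\theta L,\qquad P\subset[x-2L,x+2L].
\]
With $R'=AL\le R/2$ and $\phi=\phi_{P,R'}$, the run then calls
\begin{equation}\label{eq:call}
\mathrm{Clear}\big(m\phi,\ 2^{|P|}M,\ R',\ [x-2R',x+2R']\big).
\end{equation}
The multiplier $m$ of the calling procedure is not changed by this call.

\medskip\noindent\textit{Step 3: The call \eqref{eq:call} is valid and makes $\Gamma_{2L}$ known.} By \eqref{eq:phi}, $\sup_\R|m\phi|\le2^{R'-R}T\le2^{-R'}M$, which gives (i). If $|j-x|>2R'$, then $|j-p|\ge R'$ for all $p\in P$, and hence $|\phi(j)|\le2^{|P|/2}$. Unknown indices have $W\le M$, so (ii) holds.

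Now let $j\in\Gamma_{2L}$. For $p\in P$ we have $|j-p+\i\nu|\le5L$ and $|j-p+\i R'|\ge AL$. Since $W(j)\ge|f(j)|$,
\[
W(j)\,|\phi(j)|>2^{-8L}M\,(A/5)^{|P|}\ge2^{|P|}M ,
\]
where the last step uses $(A/10)^{\theta L}\ge2^{8L}$. Thus $j$ is known when the call returns.

\medskip\noindent\textit{Step 4: The depth is at most $q$.} Consider a chain of at most $q$ nested calls of the form \eqref{eq:call}. Each is built from a set $\Gamma_L$. This set is known when the call begins, whereas the sets used further down the chain are unknown at that time. So the sets along the chain are pairwise disjoint. The total number of multiples of $b$ that they require in any one block is therefore at most $2qb/(2b)+q=2q$. Hence the selection in Step 2 is possible at all depths less than $q$.

We claim that a call of depth $q$ never starts a run. Suppose it starts one at $x_q$, with associated function $f$. For $1\le d\le q$, let $x_{d-1}$ be the center of the run that made the call of depth $d$ in the chain, and let $P_d,R_d$ be the parameters of that call. Then $|x_d-x_{d-1}|\le2R_d$ by (ii), and $R_{d+1}\le R_d/2$ for $d<q$. So $|x_q-x_{d-1}|\le4R_d$, and every $p\in P_d$ is within distance $5R_d$ of $x_q$. Also $|P_d|\ge\theta R_d/A$. The distinct zeros $p-\i R_d$ of $f$ thus satisfy
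\[
\sum_{d=1}^q\sum_{p\in P_d}\frac{R_d}{(p-x_q)^2+R_d^2}\ge\sum_{d=1}^q\frac{|P_d|}{26R_d}\ge\frac{q\theta}{26A}>C_0 .
\]
This contradicts Lemma \ref{lem:peak}(b).

\medskip\noindent\textit{Step 5: Counting the seeds.} In every call $|I|\ge R\ge1$. A call with $R<AL_0$ uses at most $|I|+1\le C|I|/R$ seeds. In any other call, each run makes known the previously unknown set $\Gamma_{L^*}$. This set has at least $\eta R/(2A)$ elements and lies within distance $R$ of $I$. So there are at most $C|I|/R$ runs. There are finitely many forced steps, all in $I$, and hence every call terminates.

Each run uses $2L_0+1$ seeds of its own and makes at most $\log R$ calls. In each of these, the length of the interval is $4R'$. Since the depth is at most $q$, the total number of seeds is at most $C(|I|/R)(\log(R+2))^q$. The parameter $R$ is at least halved at each level, so all seeds lie within distance $3R$ of the initial interval.
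\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:cone}]
We treat the levels $h\in\mathcal H$ in \eqref{eq:cone} in decreasing order. Level $H$ is empty. Let $h<H$, and let $E$ be the closure of the seeds chosen so far. By induction, for every level $h'\ge2h$,
\begin{equation}\label{eq:ind}
j\notin E,\quad|j-x|\le\Lambda h'\quad\Longrightarrow\quad g_j\le2^{h'} .
\end{equation}
Fix a real $c$ with $|c-x|\le\Lambda h$. Let $I=[c-\Lambda h,c+\Lambda h]$ and
\[
m_0(z)=\prod_{h'\in\mathcal H,\ h'\ge2h}\sinc\Big(\frac{4(z-c)}{\Lambda h'}\Big)^{2h'} .
\]
The type of $m_0$ is at most $8\ell/\Lambda\le\pi\gamma/4$, and $|m_0|\le1$ on $\R$.

Let $j\notin E\cup I$, and let $h'\ge2h$ be the largest level with $|j-c|>\Lambda h'/2$. The factor indexed by $h'$ is at most $2^{-2h'}$ at $j$. If $h'=H$, then $g_j\le2^{2h'}$ by assumption. Otherwise $|j-c|\le\Lambda h'$, so $|j-x|\le2\Lambda h'$, and \eqref{eq:ind} at level $2h'$ again gives $g_j\le2^{2h'}$. In both cases $g_j|m_0(j)|\le1$.

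We may therefore apply Lemma \ref{lem:local} with $R=h/4$. After adding at most $C\Lambda(\log H)^q$ seeds, all within distance $3\Lambda h$ of $x$, the closure contains every $j$ with $g_j|m_0(j)|>2^{h/4+2}$.

For $|u|\le1$ we have $\sinc u\ge1-u^2/6\ge2^{-u^2/2}$. Hence, if $|j-c|\le\Lambda h/8$,
\[
|m_0(j)|\ge\prod_{h'\ge2h}2^{-h^2/(4h')}\ge2^{-h/4}.
\]
If in addition $g_j>2^h$, then $g_j|m_0(j)|>2^{3h/4}\ge2^{h/4+2}$, so $j$ is in the closure. Eight choices of $c$ cover $[x-\Lambda h,x+\Lambda h]$ in this way, which completes level $h$. Summing over the levels gives at most $C\Lambda(\log H)^{q+1}$ seeds.
\end{proof}

\subsection{Proofs for Section \ref{sec:algo}}

We write $|j|_N$ for the distance from $j$ to $N\Z$. Let $h(j)$ be the largest $h\in\mathcal H$ with $g_j>2^h$, and let $h(j)=0$ if there is none. Then $g_j\le\max(16,2^{2h(j)})$, and
\begin{equation}\label{eq:arc}
j\in U_x\iff|j-x|_N\le\max(\rho_*,\Lambda h(j)).
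\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:filter}]
For $0<\rho\le N/2$ and a positive integer $r$, put $a=\lceil N/(2\rho)\rceil\le N/\rho$ and
\[
\psi_{\rho,r}(j)=\Big(\frac1{2a+1}\sum_{|k|\le a}e^{2\pi\i jk/N}\Big)^r .
\]
For $\rho>N/2$ put $\psi_{\rho,r}=1$. In both cases $\psi_{\rho,r}$ is a real trigonometric polynomial of degree at most $rN/\rho$, whose coefficients are non-negative and sum to $1$. Since $|\sin(\pi j/N)|\ge2|j|_N/N$, we have $|\psi_{\rho,r}(j)|\le2^{-r}$ whenever $|j|_N>\rho$. Let
\[
\psi=\psi_{\rho_*,r_0}\prod_{h\in\mathcal H}\psi_{\Lambda h,2h}.
\]
Its degree $w$ is at most $N(r_0/\rho_*+2\ell/\Lambda)=\kappa N/4$. Define
\[
p(j)=\frac{\psi(j)}N\sum_{|k|\le\tau/2+w}e^{2\pi\i jk/N}.
\]
The eigenvalues of cyclic convolution with $p$ are partial sums of the coefficients of $\psi$. They lie in $[0,1]$, equal $1$ at frequencies $|k|\le\tau/2$, and vanish for $\tau/2+2w<|k|\le N/2$. Thus $p*\mathbf v\in V_{\tau'}$ for every real $\mathbf v$, and $\mathbf v\mapsto\mathbf v-p*\mathbf v$ has norm at most $1$ and annihilates $V_\tau$. This gives the two bounds on $Q$.

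If $j\notin U_x$, then \eqref{eq:arc} gives $|\psi(x-j)|\le2^{-r_0-2h(j)}$. Since $|p|\le|\psi|$ and $y_j\le\frac32\delta g_j$, we obtain $|p(x-j)|\,y_j\le24\delta\,2^{-r_0}$. By the triangle inequality, $|Q-\tilde Q|\le24N^{3/2}\delta\,2^{-r_0}\le\varepsilon\delta/8$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:list}]
Let $\bF^*$ be the projection of $\bs^*\by$ onto $V_\tau$. Then $|F^*_i-s_i^*y_i|\le\delta$ for all $i$, so every restriction of $\bs^*$ is $\delta$-feasible and is accepted by the test.

Consider the trial that starts from the set $Z$ of Theorem \ref{thm:cone} with the signs of $\bs^*$. Only wrong signs can be rejected, so propagation always agrees with $\bs^*$. Let $E$ be the final assigned set, viewed as a periodic subset of $\Z$. We show that every $j\notin E$ is free.

If $g_j\le4$, the constant $1$ is a witness. Otherwise, since propagation has stopped, the extension by the sign $-s_j^*$ at $j$ is accepted. So some $\bF'\in V_\tau$ satisfies \eqref{eq:lp} for this extension with $t=2\delta$. Let $D\in\mathcal B_{1-\gamma}$ interpolate $(\bF'-\bF^*)/(3\delta)$. Then $|D|\le1$ on $E$, and for all $i$
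\[
|D(i)|\le\frac{2y_i+3\delta}{3\delta}=g_i,\qquad\text{while}\qquad|D(j)|\ge\frac{2y_j-3\delta}{3\delta}=g_j-2\ge\frac{g_j}4 .
\]
Hence $j$ is free. Thus $E$ contains $Z$ and forces no further index. By monotonicity it contains the closure of $Z$, and in particular $\mathcal C(x)$. The list $\mathcal L_x$ therefore contains the restriction of $\bs^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:algo}]
By \eqref{eq:arc}, for each $j$ the set $\{x:j\in U_x\}$ is a non-empty arc of $\Z_N$, possibly all of it. Hence a choice of one pattern from each $\mathcal L_x$ comes from a single sign vector if and only if cyclically consecutive patterns agree on their common indices. The $x$-th term of $\tilde Q^2$ depends only on the $x$-th pattern. After the pattern at $x=0$ is fixed, Step 1b is thus a shortest path problem in a layered graph with layers $\mathcal L_x$.

We compute the costs accurately enough that Step 1b minimizes $\tilde Q$, and Step 2 minimizes $Q$, each to within $\varepsilon2^{-K}\|\by\|/8$. This is at most $\varepsilon\delta/8$ for every guess, and it requires $O(\beta+K+\log(1/\varepsilon))$ bits.

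Let $\delta$ be the smallest guess with $\delta\ge\OPT_\tau$. It exists because $\OPT_\tau\le\|\by\|$, and it satisfies $\delta\le2\max(\OPT_\tau,2^{-K}\|\by\|)$. By Lemma \ref{lem:list}, $\bs^*$ is admissible in Step 1b for this guess. By Lemma \ref{lem:filter}, the vector $\bs$ found there satisfies
\[
Q(\bs)\le\tilde Q(\bs)+\tfrac18\varepsilon\delta\le\tilde Q(\bs^*)+\tfrac28\varepsilon\delta\le Q(\bs^*)+\tfrac38\varepsilon\delta\le\OPT_\tau+\tfrac38\varepsilon\delta .
\]
Consequently
\[
\dist(\hat\bs\by,V_{\tau'})\le Q(\hat\bs)\le\OPT_\tau+\tfrac12\varepsilon\delta\le(1+\varepsilon)\OPT_\tau+2^{-K}\|\by\| .
\]
Since $\||\bG|-\by\|\le\|\bG-\hat\bs\by\|$, this proves \eqref{eq:main}.

There are at most $K+2$ guesses. For each guess and each $x$, the number of trials is at most
\[
(12\Lambda H+3)^{C\Lambda(\log H)^C}\le\exp\!\big(C\kappa^{-1}(\log(K/\kappa))^C\big).
\]
Each trial solves $O(N^2)$ linear programs of size polynomial in $\beta$ and $K$. It contributes at most $2^{2\rho_*+1}\le(2N/\varepsilon)^{C/\kappa}$ patterns. The shortest path computation is polynomial in the total size of the lists, and \eqref{eq:time} follows.
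\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:mult}]
Let $\zeta=e^{2\pi\i/N}$. For any $\bs$ and $t<N$,
\[
N\dist(\bs\by,V_t)^2=\sum_{k\in\Z_N:\ |k|_N>t/2}\Big|\sum_js_jy_j\zeta^{jk}\Big|^2
\]
is an algebraic integer in $\Z[\zeta]$. Each of its conjugates is a sum of the same form over another set of frequencies, and so lies in $[0,N\|\by\|^2]$. If the distance is non-zero, the product of the conjugates is a positive integer. Therefore every such distance is either $0$ or at least $\xi=(N\|\by\|^2)^{-N/2}$.

Apply Theorem \ref{thm:algo} with accuracy $\varepsilon/2$ and with $K=\beta^{O(1)}$ so large that $2^{-K}\|\by\|\le\varepsilon\xi/2$. If $\OPT_\tau>0$, the additive term is at most $\varepsilon\OPT_\tau/2$. If $\OPT_\tau=0$, then $\dist(\hat\bs\by,V_{\tau'})<\xi$, so this distance is $0$. Both time bounds follow from \eqref{eq:time}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:robust}]
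Since $\OPT_\tau\le\sigma$, Theorem \ref{thm:algo} gives $\||\bG|-\by\|\le(1+2\varepsilon)\sigma$. Hence $\||\bG|-|\bF|\|\le2(1+\varepsilon)\sigma$, which proves the upper bound. For the converse, let $\bF'$ attain $\Omega(\bF,2\sigma)$ and take the data $(|\bF|+|\bF'|)/2$. The claim follows from the triangle inequality for $d$.
\end{proof}

\subsection{Proof for Section \ref{sec:hard}}

\begin{proof}[\bf Proof of Theorem \ref{thm:hard}]
We reduce from \textsc{Partition}, which is NP-complete \cite{Karp}. Given positive integers $a_1,\dots,a_k$ with $k\ge2$, it asks whether $\sum_is_ia_i=0$ for some $s\in\{\pm1\}^k$. Let $a=\sum_ia_i$, and set
\[
\Delta=\big(384\lambda(k+\lceil\log a\rceil)^4\big)^{\lceil1/\alpha\rceil},\qquad\rho=\frac1{2k^2},\qquad d=8k^2,
\]
\[
n=(96k^4+1)\Delta,\qquad\tau=2(n-\Delta),\qquad N=\lambda\tau .
\]
The integers $\Delta,n,N$ are polynomially bounded in the size of the instance, and
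\begin{equation}\label{eq:par}
N\ge11n,\qquad N\le\Delta^2,\qquad N^{1-\alpha}\le\Delta/2,\qquad a\le2^{\Delta/100}.
\end{equation}
We identify a real trigonometric polynomial in $\omega$ with its samples on the grid $2\pi\Z/N$. The points $c_i=2\pi i/k$ lie on this grid. Let $u_i(\omega)=\cos^2((\omega-c_i)/2)$, and define the arcs
\[
J_i=\{u_i>1-2\rho\}\ \supset\ J_i'=\{u_i>1-\rho\}.
\]
Points of $J_i$ are at distance less than $\pi/k$ from $c_i$, so the arcs $J_i$ are disjoint.

\medskip\noindent\textit{Step 1: Localized polynomials with the same leading coefficients.} Let $T_d$ be the Chebyshev polynomial of degree $d$, and put
\[
v_i(\omega)=2(1-\rho)^d\,e^{-\i d(\omega-c_i)}\,T_d\Big(\frac{2u_i(\omega)}{1-\rho}-1\Big).
\]
The leading coefficient of $T_d$ is $2^{d-1}$, so $v_i$ is a polynomial in $e^{-\i\omega}$ of degree $2d$ with constant term $1$. The argument of $T_d$ lies in $[-1,1]$ outside $J_i'$, and in $[-1,2]$ everywhere. As $2(1-\rho)^d\le2e^{-4}<1/16$, we get $|v_i|\le1/16$ outside $J_i'$, and $|v_i|+|1-v_i|\le4^d$ everywhere.

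Now let
\[
\Phi(v)=\sum_{l=0}^{\Delta-1}\binom{2\Delta}{l}(1-v)^lv^{2\Delta-l},\qquad P_i(\omega)=2^\Delta\operatorname{Re}\big(e^{\i n\omega}\Phi(v_i(\omega))\big).
\]
By the binomial theorem, $(1-v)^\Delta$ divides $1-\Phi(v)$. Hence $\Phi(v_i)-1$ involves only the powers $e^{-\i l\omega}$ with $\Delta\le l\le4d\Delta\le n$. It follows that
\begin{equation}\label{eq:top}
P_i(\omega)-2^\Delta\cos n\omega\quad\text{has degree at most }n-\Delta .
\end{equation}
For $|v|\le1/16$ we have $|\Phi(v)|\le(4\cdot\frac{17}{16}\cdot\frac1{16})^\Delta\le2^{-\Delta}$. Therefore $|P_i|\le1$ outside $J_i'$. Everywhere, $|P_i|\le2^\Delta4^{2d\Delta}\le2^{5d\Delta}$.

\medskip\noindent\textit{Step 2: The data.} We hide each $P_i$ under a much larger positive bump
\[
B_i=\Big(\frac{u_i}{1-2\rho}\Big)^{n-\Delta}.
\]
It has degree $n-\Delta$, decreases with the distance from $c_i$, and is at most $1$ outside $J_i$. On $J_i'$,
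\[
B_i\ge(1+\rho)^{n-\Delta}\ge2^{\rho(n-\Delta)}=2^{6d\Delta}\ge100\,a\,|P_i| .
\]
Thus $M_i=B_i+a_iP_i$ satisfies $M_i(c_i)>0$ and
\begin{equation}\label{eq:bump}
|M_i|\le2a_i\ \text{ outside }J_i,\qquad|M_i-B_i|\le a+B_i/100\ \text{ everywhere.}
\end{equation}
At each grid point let $y$ be a non-negative integer within $1$ of $|\sum_iM_i|$. These integers have $O(N)$ bits and can be computed in polynomial time. Put $\sigma=5aN$.

For $s\in\{\pm1\}^k$ let $F_s=\sum_is_iM_i$. By \eqref{eq:bump}, at grid points
\begin{equation}\label{eq:near}
\begin{aligned}
&|F_s-s_iM_i|\le2a\quad\text{and}\quad\big|y-|M_i|\big|\le3a&&\text{in }J_i,\\
&|F_s|\le2a\quad\text{and}\quad y\le3a&&\text{outside all the arcs.}
\end{aligned}
\end{equation}

\medskip\noindent\textit{Step 3: A partition gives a good fit.} If $\sum_is_ia_i=0$, then $F_s\in V_\tau$ by \eqref{eq:top}. By \eqref{eq:near}, $\big||F_s|-y\big|\le5a$ at every grid point. Hence $\OPT_\tau\le\sigma$.

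\medskip\noindent\textit{Step 4: Without a partition every fit is poor.} Suppose that no partition exists. Let $G$ have degree at most $n-1$, and let $r=\||G|-\by\|$. Choose $s_i$ with $s_iG(c_i)\ge0$. Put $D=G-F_s$ and $r'=r+7a$, and let $\mu$ be the maximum of $|D|$ on the grid.

Call a grid point of $J_i$ \emph{aligned} if $s_iGM_i\ge0$ there, and \emph{reversed} otherwise. The center $c_i$ is aligned. By \eqref{eq:near}, $|D|\le r'$ at aligned points and outside the arcs. At reversed points $|D+2s_iM_i|\le r+5a$, so \eqref{eq:bump} gives
\begin{equation}\label{eq:rev}
1.98B_i-r'\le|D|\le2.02B_i+r' .
\end{equation}

We claim that $\mu\le100r'$. If not, $\mu$ is attained at a reversed point of some $J_i$, and $B_i\ge0.49\mu$ there by \eqref{eq:rev}. Move along the grid from this point toward $c_i$. The bump $B_i$ increases, and at some step we pass from a reversed point to an aligned one. At the first of these two points $|D|\ge0.96\mu$, and at the second $|D|\le0.01\mu$.

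On the other hand, $D$ has degree at most $n\le N/11$. Bernstein's inequality $\sup|D'|\le n\sup|D|$ gives $\sup|D|\le\mu/(1-\pi/11)$. So $D$ changes by at most $(2\pi/11)\sup|D|<0.9\mu$ between adjacent grid points. This contradiction proves the claim.

By \eqref{eq:top}, the coefficient of $e^{\i n\omega}$ in $D$ has modulus $2^{\Delta-1}|\sum_is_ia_i|\ge2^{\Delta-1}$. Since $N>2n$, this coefficient is the average of $De^{-\i n\omega}$ over the grid, so its modulus is at most $\mu$. Using \eqref{eq:par}, we conclude that
\[
r\ge\frac{2^\Delta}{200}-7a>2^{\Delta/2}\cdot5aN\ge2^{N^{1-\alpha}}\sigma .
\]
Finally, $\tau+N^{1-\alpha}\le2n-2$, so this bound holds for every $G\in V_{\tau+N^{1-\alpha}}$.
\end{proof}

\end{document}
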